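\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\eps{\varepsilon}
\def\cP{{\mathcal{P}}}
\def\TT{{\mathsf{T}}}

\begin{document}

\title[]{The bit cost of conjugate gradients and training with low-bit weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In exact arithmetic, the number of gradients needed to minimize a convex quadratic is the degree of a polynomial that is small on the spectrum of the Hessian. We show that the number of bits is a second feature of that polynomial, namely the sum of its logarithmic heights over the gaps of the spectrum. We prove matching upper and lower bounds for every spectrum, and the lower bounds hold for all randomized methods. In particular, for $k$ distinct eigenvalues and condition number $\kappa\geq k^5$, conjugate gradients stops after $k$ steps, while the best method with $q$-bit weights needs $\Theta(k+k^2\log\kappa/q)$ steps.
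\end{abstract}

\maketitle

\section{Introduction}

Many training problems, such as ridge regression or fitting the last layer of a network, ask for the minimizer of a convex quadratic
\begin{equation}\label{f-eq}
f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle, \qquad x\in\R^n .
\end{equation}
With full-precision weights the cost of this task is well understood. If a polynomial $r$ of degree $d$ with $r(0)=1$ is small on the spectrum of $A$, then $d$ gradients suffice, and in high dimension this is essentially optimal, see \cite{Nem, Chewi, DEM, Angle}. For instance, conjugate gradients \cite{HS} finds the minimizer in $k$ steps when $A$ has $k$ distinct eigenvalues, whatever the condition number.

Low-bit training limits precision in at least one of three places:
\begin{itemize}
\item The weights at which gradients are evaluated have few bits, although a full-precision copy may be kept, as in BinaryConnect \cite{BC}.
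\item Everything stored between steps has few bits, as in the stochastic Markov gradient descent (SMGD) of Ashbrock and Powell \cite{AP}.
\item The gradients are quantized before they are used, as in \cite{LKH}.
\end{itemize}
Ashbrock and Powell leave open the extension of SMGD to conjugate gradient methods and the use of more finely quantized gradients. Both lead to the same question: how many bits does it cost to converge as quickly as the spectrum permits?

Rounding has long been known to delay conjugate gradients. Greenbaum \cite{Greenbaum} bounded the delay using polynomials that are small on tiny intervals around the eigenvalues. The work closest to ours is that of Musco, Musco and Sidford \cite{MMS}, who showed that such polynomials can need degree $\kappa^{1/5}$, up to a constant, on a geometrically spread spectrum with polylogarithmically many points. As they point out, this limits a method of analysis and is not a lower bound for any algorithm. Precision requirements for particular implementations are studied in \cite{Gratton, Sinha}, and related open questions are collected in \cite{Simons}. The algorithm-independent bounds of \cite{LKH} see only the ends of the spectrum, and the memory bounds of \cite{MSSV} concern nonsmooth functions.

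We answer the question for every spectrum. The answer involves the \emph{height}
$$H(r)=\sum_{\text{gaps } I \text{ of the spectrum}}\log_2^+\Big(\frac1\eps\sup_I|r|\Big)$$
of a polynomial that is at most $\eps$ in modulus on the spectrum. The degree of $r$ counts gradients. Up to explicit error terms, $H(r)$ counts the bits per weight, summed over all steps. Exploiting a gap in the spectrum makes $r$ large over that gap, and each doubling there costs one bit.

We prove the following.
\begin{itemize}
\item A polynomial $r$ of degree $d$ yields a method with $d$ gradients and $H(r)+\log_2(1/\eps)+O(d\log 2d)$ bits per weight in total, see Theorem \ref{upper-thm}.
\item Conversely, any method with $T$ gradients and $B$ bits per weight in total yields a polynomial of degree at most $T+2$ and height at most $B+\log_2(\kappa/\eps)+O(T\log 2T)$, with a loss of a factor $O(T)$ in accuracy, see Theorem \ref{lower-thm}. This covers all three forms of low-bit training.
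\item The optimal number of steps with $q$-bit weights is therefore of order $\inf_r\{\deg r+H(r)/q\}$ when $2^{-q}\leq\eps\leq1/\kappa$ and $\eps$ is small, see Corollary \ref{char-cor}.
\item For $k$ distinct eigenvalues and $\kappa\geq k^5$, the optimal number of steps is of order $k+k^2\log_2\kappa/q$ for all $q\geq1$. In a natural limit it is $(\frac14+o(1))k^2\log_2\kappa/q$. Once $k^2\geq q\sqrt\kappa$, no $q$-bit method beats the Chebyshev rate $\sqrt\kappa$ by more than logarithmic factors, see Theorem \ref{k-thm}.
\end{itemize}

Section \ref{background-sec} defines the model, and Section \ref{alg-sec} introduces the algorithm. Sections \ref{upper-sec} and \ref{lower-sec} prove the upper and lower bounds. Section \ref{qbit-sec} applies them to methods with a fixed number of bits per step.

\section{Background: residual polynomials and low-bit methods}\label{background-sec}

Throughout, $\log$ has base $2$, $\log^+=\max(\log,0)$, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line. We fix $\kappa\geq2$, $0<\eps<1$, and a compact set $\Sigma\subset[1,\kappa]$ with at least two points. A \emph{gap} of $\Sigma$ is a bounded component of $\R\setminus\Sigma$.

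An \emph{$\eps$-residual polynomial} for $\Sigma$ is a real polynomial $r$ with $r(0)=1$ and $|r|\leq\eps$ on $\Sigma$. Its height is
\begin{equation}\label{H-def}
H_{\Sigma,\eps}(r)=\sum_{I\text{ a gap of }\Sigma}\log^+\Big(\frac1\eps\sup_I|r|\Big).
\end{equation}
Every gap with a nonzero term contains a critical point of $r$, so the sum is finite.

In \eqref{f-eq}, the unit vector $b=-\nabla f(0)$ is known, and $A$ is an unknown symmetric matrix with spectrum in $\Sigma$.

\begin{definition}\label{method-def}
A \emph{$(T,B)$-method} chooses points $x^1,\dots,x^T\in\R^n$ in turn, receives the exact gradient $\nabla f(x^t)=Ax^t-b$ at each, and outputs a point $x\in\R^n$. Each choice is a measurable function of $b$, the earlier gradients and a random seed. We require that, for each seed and each $b$, the sequence $(x^1,\dots,x^T)$ takes at most $2^{Bn}$ values as $A$ varies. A $(T,qT)$-method is called a \emph{$q$-bit method}.

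The method is \emph{$\eps$-accurate on $\Sigma$} if $\|\nabla f(x)\|\leq\eps$ with probability at least $1/2$, for every unit vector $b$ and every $A$ with spectrum in $\Sigma$.
\end{definition}

The method may depend on $\Sigma$, and its memory, arithmetic and output are unrestricted. Each of the following is a $q$-bit method.
\begin{itemize}
\item \emph{Low-bit weights.} Each $x^t$ lies in a prescribed set of $2^{qn}$ vectors, such as a fixed-point or floating-point format.
\item \emph{Low memory.} The point $x^t$ is determined by $t$, $b$, the seed, and a state of $qn$ bits that is carried between steps and updated arbitrarily.
\item \emph{Quantized gradients.} The optimizer receives only a message of $qn$ bits per step. The encoder is arbitrary and may use error feedback.
\end{itemize}
The full-gradient form of SMGD moves by a vector in $\alpha\{-1,0,1\}^n$ at each step, so it is a $q$-bit method with $q=\log3$.

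We use the volumetric fact that a ball of radius $\sigma$ in $\R^n$ has a $\tau$-net with at most $(1+2\sigma/\tau)^n$ points.

\section{Quantized Clenshaw Iteration}\label{alg-sec}

Our algorithm is Clenshaw's recurrence \cite{Clenshaw} in a specially chosen basis, combined with predictive quantization. The idea of choosing coordinates for a linear recurrence so as to balance dynamic range against rounding noise is due to Mullis and Roberts \cite{MR}, in the setting of digital filters.

Let $p$ be a polynomial of degree $d$ with $p(0)=1$ and zeros $0<\theta_1<\dots<\theta_d$, and let $w_1,\dots,w_d>0$. These are chosen in Section \ref{upper-sec}. Put
\begin{equation}\label{param-eq}
\tau=\frac{\eps}{8d},\qquad \delta_j=\frac{w_j}{4|p'(\theta_j)|},\qquad \gamma_j=\frac{18\eps\theta_j}{\delta_j}.
\end{equation}
Give the polynomials of degree less than $d$ the inner product
$$\langle g,h\rangle_*=\sum_{j=1}^d\Big(\frac{\eps\theta_j}{w_j}\Big)^2g(\theta_j)h(\theta_j).$$
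We use two orthonormal bases. The first is
$$g_j(z)=\frac{w_j}{\eps\theta_j}\cdot\frac{p(z)}{p'(\theta_j)(z-\theta_j)},\qquad 1\leq j\leq d.$$
The second is any orthonormal basis $\varphi_1,\dots,\varphi_d$ with $\deg\varphi_t=d-t$. The matrix $O_{tj}=\langle\varphi_t,g_j\rangle_*$ is orthogonal. Define $\beta_t$ and $S_{ts}$ by
$$\frac{1-p(z)}{z}=\sum_t\beta_t\varphi_t(z),\qquad \frac{\varphi_s(z)-\varphi_s(0)}{z}=\sum_{t>s}S_{ts}\varphi_t(z).$$
Let $\Gamma=d\,O\,\mathrm{diag}(\gamma_j^2)\,O^\top$. By Cholesky factorization there are a lower triangular matrix $L$ with unit diagonal and numbers $\sigma_t>0$ such that $L\Gamma L^\top=\mathrm{diag}(\sigma_t^2)$. None of these quantities depends on $A$, $b$ or $n$.

\begin{algorithm}[h]
\textbf{Quantized Clenshaw Iteration (QCI)}

Input: $b$, and quantizers $Q_t$ with $\|Q_t(u)-u\|\leq\tau$ whenever $\|u\|\leq\sigma_t$

Output: $x=\sum_{t=1}^d\varphi_t(0)v^t$
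\begin{algorithmic}
\FOR{$t=1,\dots,d$}
\STATE Form $u^t=\beta_tb+\sum_{s<t}(S_{ts}Av^s+L_{ts}v^s)$
\STATE Evaluate the gradient at $x^t=Q_t(u^t)$
\STATE Record $v^t=x^t-\sum_{s<t}L_{ts}v^s$ and $Av^t=\nabla f(x^t)+b-\sum_{s<t}L_{ts}Av^s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The rounding errors $e^t=x^t-u^t$ propagate in a simple way. By construction,
\begin{equation}\label{rec-eq}
v^t=\beta_tb+\sum_{s<t}S_{ts}Av^s+e^t .
\end{equation}
Set $V(z)=\sum_t\varphi_t(z)v^t$, so that $x=V(0)$, and set
$$F_0=p/\eps,\quad \tilde e^{\,0}=-\eps b,\qquad F_j(z)=zg_j(z),\quad \tilde e^{\,j}=\sum_tO_{tj}e^t\quad(1\leq j\leq d).$$
Multiplying \eqref{rec-eq} by $z\varphi_t(z)$ and summing over $t$ gives
$$(zI-A)V(z)+Ax-b=\sum_{j=0}^dF_j(z)\tilde e^{\,j}.$$
Project onto the eigenspace of an eigenvalue $\lambda$ and put $z=\lambda$. This gives the first identity below, and subtracting it from the last display gives the second:
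\begin{equation}\label{shape-eq}
\nabla f(x)=\sum_{j=0}^dF_j(A)\tilde e^{\,j},\qquad V(z)=\sum_{j=0}^dF_j[z,A]\,\tilde e^{\,j}.
\end{equation}
Here $F[z,\lambda]=(F(z)-F(\lambda))/(z-\lambda)$, which is a polynomial in $z$ and $\lambda$. So the values of the $F_j$ control the accuracy of QCI, and their divided differences control the range that the quantizers must cover.

\section{Bit estimates: upper bounds}\label{upper-sec}

Our first main theorem shows that the height is a sufficient number of bits.

\begin{theorem}\label{upper-thm}
Let $r$ be an $\eps$-residual polynomial for $\Sigma$ of degree $d$, and let
$$B=H_{\Sigma,\eps}(r)+\log(1/\eps)+3d\log(12d).$$
In every dimension $n$ there is a deterministic $(d,B)$-method that is $2\eps$-accurate on $\Sigma$. For every integer $q\geq1$, the same accuracy is attained with at most $d+(B+\frac d2\log n)/q$ gradients, all evaluated at points of $\{\pm1,\pm3,\dots,\pm(2^q-1)\}^n$.
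\end{theorem}

\subsection{Proof of Theorem \ref{upper-thm}}

We first replace $r$ by a polynomial with real zeros. For $p$ as in Section \ref{alg-sec} and $1\leq j<d$, let $c_j\in(\theta_j,\theta_{j+1})$ be the critical points of $p$ and let $M_j=|p(c_j)|$. Put $c_0=-\infty$, $c_d=\infty$ and $M_0=M_d=\infty$.

\begin{lemma}\label{equi-lem}
There are an $\eps$-residual polynomial $p$ for $\Sigma$ of degree $d$ with simple positive zeros, and numbers $w_j$ with $\eps\leq w_j\leq\min(M_{j-1},M_j)$, such that
\begin{equation}\label{prod-eq}
\sum_{j=1}^d\log\frac{\theta_j|p'(\theta_j)|}{w_j}\leq H_{\Sigma,\eps}(r)+\log(1/\eps)+d\log d .
\end{equation}
Moreover, $w_j=\eps$ unless $c_{j-1}$ and $c_j$ lie in the same gap of $\Sigma$.
\end{lemma}

\begin{proof}
Let $W=W_I=\max(\eps,\sup_I|r|)$ on each gap $I$, and let $W=\eps$ elsewhere. This function is bounded and lower semicontinuous. For $0\leq a\leq\min\Sigma$, let $v(a)$ be the maximum of $p(0)$ over real polynomials of degree at most $d$ with $|p|\leq W$ on $J_a=[a,\max\Sigma]$.

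All these polynomials are uniformly Lipschitz on $J_0$. So one that is feasible for $a$ becomes feasible for $a'<a$ after division by $1+O(a-a')$, and the monotone function $v$ is continuous. Since $v(0)\leq\eps<1=r(0)\leq v(\min\Sigma)$, there is $a>0$ with $v(a)=1$. Let $p$ be a maximizer for this $a$.

Chebyshev's alternation argument gives points $z_0<\dots<z_d$ of $J_a$ at which $p=\pm W$ with alternating signs. Indeed, the sets $\{p=W\}$ and $\{p=-W\}$ in $J_a$ are disjoint and compact. If there were no such points, some polynomial $h$ of degree less than $d$ would have the sign of $p$ on both sets. For small $\delta>0$ we would have $\max_{J_a}|p-\delta zh|/W<1$, and a multiple of $p-\delta zh$ would contradict maximality.

Hence $p$ has simple zeros $\theta_j\in(z_{j-1},z_j)$, and
\begin{equation}\label{M-eq}
\eps\leq W(z_j)\leq M_j\leq W(c_j),\qquad 1\leq j<d.
\end{equation}
Let $w_j=\min(M_{j-1},M_j)$ if $c_{j-1}$ and $c_j$ lie in the same gap, and let $w_j=\eps$ otherwise.

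Let $a_d$ be the leading coefficient of $p$ and put $D=\prod_{j=1}^d\prod_{i=1}^{d-1}|\theta_j-c_i|$. Then $\prod_j|p'(\theta_j)|=(d|a_d|)^dD$, $\prod_{i=1}^{d-1}M_i=|a_d|^{d-1}D$ and $|a_d|\prod_j\theta_j=1$. Therefore
$$\prod_{j=1}^d\frac{\theta_j|p'(\theta_j)|}{w_j}=\frac{d^d}{\eps}\cdot\frac{\prod_{j=1}^{d-1}(M_j/\eps)}{\prod_{j=1}^d(w_j/\eps)}.$$
By \eqref{M-eq}, a critical point outside the gaps has $M_j=\eps$. The critical points in a gap $I$, if any, are consecutive, say $c_i,\dots,c_{i'}$, and their values $M_j$ are at most $W_I$. If $i<j<i'$ then $z_j\in I$, so $M_j=W_I$. Thus $I$ contributes
$$\frac{\prod_{j=i}^{i'}(M_j/\eps)}{\prod_{j=i+1}^{i'}(\min(M_{j-1},M_j)/\eps)}=\max_{i\leq j\leq i'}\frac{M_j}{\eps}\leq\frac{W_I}{\eps}$$
to the last quotient. Taking logarithms proves \eqref{prod-eq}.
\end{proof}

From now on QCI is run with this $p$ and these $w_j$. As in Smale \cite{Smale}, we apply Koebe's theorem to inverse branches of $p$. The theorem says that if $\psi$ is holomorphic and injective on $\{|\zeta|<w\}$, then its image contains the disc of radius $w|\psi'(0)|/4$ about $\psi(0)$.

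\begin{lemma}\label{koebe-lem}
For $1\leq i\leq d$, $0\leq j\leq d$ and $\lambda\in\Sigma$,
$$\delta_i\leq\theta_i,\qquad |F_j(\lambda)|\leq8,\qquad |F_j[\theta_i,\lambda]|\leq\frac{16w_i}{\eps\delta_i}.$$
\end{lemma}

\begin{proof}
The polynomial $p$ is monotone on $(c_{i-1},c_i)$, and its image there contains $(-w_i,w_i)$. All critical values of $p$ are real, so the inverse of this restriction continues analytically to the upper and lower half-planes. We obtain an injective holomorphic map $\psi_i$ on $\{|\zeta|<w_i\}$ with $p(\psi_i(\zeta))=\zeta$ and $\psi_i(0)=\theta_i$. By Koebe's theorem its image $\Omega_i$ contains $D_i=\{|z-\theta_i|<\delta_i\}$.

The sets $\Omega_i$ are disjoint, since two inverse branches that take a common value agree near a point, and hence at $0$. If $\psi_i(\zeta)$ is real then so is $\zeta$, and therefore $\Omega_i\cap\R\subset(c_{i-1},c_i)$. It follows that $\Omega_i$ misses $\Sigma$ when $w_i>\eps$, and that $0\notin\Omega_i$ for $i>1$. Also $0\notin\Omega_1$, because $w_1=\eps<p(0)$. This proves $\delta_i\leq\theta_i$.

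Let $Z$ be the union of $\Sigma$ and the discs $D_i$ with $w_i=\eps$. On $Z$ we have $|p|\leq\eps$, so $|F_0|\leq1$. For $j\geq1$,
$$|F_j(z)|=\frac{4|p(z)|}{\eps}\cdot\frac{\delta_j|z|}{\theta_j|z-\theta_j|}\leq\frac{4|p(z)|}{\eps}\Big(\frac{\delta_j}{\theta_j}+\frac{\delta_j}{|z-\theta_j|}\Big).$$
This is at most $8$ when $|p(z)|\leq\eps$ and $z\notin D_j$. If $w_j>\eps$, then $D_j$ misses $Z$. If $w_j=\eps$, the bound holds on the boundary of $D_j$, and hence inside it. So $|F_j|\leq8$ on $Z$ for all $j$.

Finally, $|F_j(\theta_i)|\leq w_i/\eps$. If $\lambda\notin D_i$, the divided difference is at most $(w_i/\eps+8)/\delta_i\leq9w_i/(\eps\delta_i)$. If $\lambda\in D_i$, then $w_i=\eps$ and $D_i\subset Z$, and the Schwarz lemma bounds it by $16/\delta_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper-thm}]
Consider \eqref{rec-eq} with arbitrary errors satisfying $\|e^t\|\leq\tau$. Since $O$ is orthogonal, $\sum_{j\geq1}\|\tilde e^{\,j}\|\leq d\tau=\eps/8$. By \eqref{shape-eq}, Lemma \ref{koebe-lem}, and the bound $|F_0|\leq1$ on $\Sigma$,
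\begin{equation}\label{acc-eq}
\|\nabla f(x)\|\leq2\eps,\qquad \|V(\theta_j)\|\leq18w_j/\delta_j .
\end{equation}
The coefficient of $g_j$ in $V$ is $\tilde v^j=(\eps\theta_j/w_j)V(\theta_j)$, so $\|\tilde v^j\|\leq\gamma_j$ and $v^t=\sum_jO_{tj}\tilde v^j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{range-eq}
\Big\|\sum_{s\leq t}L_{ts}v^s\Big\|^2\leq d\sum_j(LO)_{tj}^2\gamma_j^2=\sigma_t^2 .
\end{equation}

Now suppose the errors of QCI satisfy $\|e^s\|\leq\tau$ for $s<t$. Apply \eqref{range-eq} to the errors $e^1,\dots,e^{t-1},0,\dots,0$. The vector on the left is then $u^t$, so $\|u^t\|\leq\sigma_t$ and $\|e^t\|\leq\tau$. By induction, \eqref{acc-eq} holds for QCI.

The rows of $L$ have norm at least $1$, so $\sigma_t\geq\min_j\gamma_j\geq18\eps>\tau$. We may thus let $Q_t$ round to a net with at most $(3\sigma_t/\tau)^n$ points. Since $\prod_t\sigma_t=d^{d/2}\prod_j\gamma_j$, equations \eqref{param-eq} and \eqref{prod-eq} give
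$$\sum_t\log\frac{3\sigma_t}{\tau}=\sum_j\log\Big(1728\,d^{3/2}\,\frac{\theta_j|p'(\theta_j)|}{w_j}\Big)\leq B.$$
This proves the first claim.

For the second we split vectors into low-precision slices, as in \cite{Ozaki}. Let $\ell_t=\lceil q^{-1}\log(\sqrt n\,\sigma_t/\tau)\rceil$. Let $Q_t$ round each coordinate to the nearest number $\sigma_t2^{-q\ell_t}a$, where $a$ is odd and $|a|<2^{q\ell_t}$. The error per coordinate is at most $\tau/\sqrt n$. Every such $a$ equals $\sum_{0\leq i<\ell_t}2^{qi}a_i$ with $a_i$ odd and $|a_i|<2^q$. By linearity, $Ax^t$ is obtained from $\ell_t$ gradients at points of the stated form, and $\sum_t\ell_t\leq d+(B+\frac d2\log n)/q$.
\end{proof}

The output of QCI is a fixed linear combination of the $x^t$. Hence the theorem also applies to quantized communication: the party that computes gradients runs QCI and transmits the indices of the $x^t$.

\section{Bit estimates: lower bounds}\label{lower-sec}

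Our second main theorem shows that every method contains a residual polynomial and pays for its height. The coefficient of $B$ is $1$, as in Theorem \ref{upper-thm}.

\begin{theorem}\label{lower-thm}
Let $t=T+3$ and $\eps'=10t\eps$. Suppose some $(T,B)$-method is $\eps$-accurate on $\Sigma$ in a dimension $n\geq Ct\,(t+B+\log(\kappa/\eps))$. Then $\Sigma$ has an $\eps'$-residual polynomial $r$ with
$$\deg r\leq T+2,\qquad H_{\Sigma,\eps'}(r)\leq B+\log(\kappa/\eps)+Ct\log t .$$
\end{theorem}

Section \ref{real-sec} reduces an arbitrary method to a linear recurrence whose Gram determinant is controlled by $B$. Section \ref{det-sec} bounds the height by that determinant, and Section \ref{lowerpf-sec} combines the two.

\subsection{From methods to linear recurrences}\label{real-sec}

For a real nilpotent $t\times t$ matrix $N$, write $R(z)=(I-zN)^{-1}$. This is a matrix polynomial of degree less than $t$ with determinant $1$.

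\begin{lemma}\label{real-lem}
Let $\lambda_1,\dots,\lambda_K\in\Sigma$, with repetitions allowed, and let $t=T+3$. Suppose some $(T,B)$-method is $\eps$-accurate on $\Sigma$ in a dimension $n\geq CK(K+t+B+\log(\kappa/\eps))$. Then there are a nilpotent $t\times t$ matrix $N$ and a vector $u\in\R^t$ with $u_1=1$ such that $\cP=\frac1K\sum_iR(\lambda_i)^\top R(\lambda_i)$ satisfies
$$u^\top\cP u\leq100\eps^2,\qquad \tfrac12\log\det\cP\leq B+\log(\kappa/\eps)+Ct .$$
\end{lemma}

The proof uses two facts about a Haar-distributed orthogonal matrix $U$. Suppose $n=Km$. Split an $n\times s$ matrix $V$ of rank $s$ into blocks $V_1,\dots,V_K$ of $m$ rows each, and put
$$\Delta(V)=\max_i\frac{\det(V_i^\top V_i)}{\det(V^\top V)}.$$
This depends only on the column span of $V$. The next lemma is the only place where bits are counted. It is a finite form of the large deviation behavior of random matrix-valued spectral measures, compare \cite{GNR}.

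\begin{lemma}\label{static-lem}
Let $\mathcal V$ be a fixed set of at most $2^{B'n}$ matrices of size $n\times s$ and rank $s$, and let $m\geq\max(B',2s+2)$. With probability at least $0.9$, every $V\in\mathcal V$ satisfies
$$\tfrac12\log\frac1{\Delta(U^\top V)}\leq B'+\tfrac s2\log K+Cs .$$
\end{lemma}

\begin{proof}
Let $\ell=\lfloor(m-s)/2\rfloor$ and let $Z$ be a standard Gaussian $n\times s$ matrix. The span of $Z$ has the same law as the span of $U^\top V$ and is independent of $Z^\top Z$. Hence
$$\E\big[\Delta(Z)^{-K\ell}\big]\;\E\big[\det(Z^\top Z)^{-K\ell}\big]\leq\prod_{i=1}^K\E\big[\det(Z_i^\top Z_i)^{-\ell}\big].$$
By the inequalities of Jensen and Hadamard, the second factor on the left is at least $n^{-sK\ell}$. Each $\det(Z_i^\top Z_i)$ is a product of $s$ independent variables $\chi^2_\nu$ with $\nu\geq m-s+1\geq2\ell+1$, and
$$\E\big[(\chi^2_\nu)^{-\ell}\big]=\frac1{(\nu-2)(\nu-4)\cdots(\nu-2\ell)}\leq\frac1{\ell!}\leq\Big(\frac e\ell\Big)^\ell .$$
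So $\E[\Delta(U^\top V)^{-K\ell}]\leq(en/\ell)^{sK\ell}$. By Markov's inequality and a union bound, with probability at least $0.9$ every $V\in\mathcal V$ satisfies
$$\log\frac1{\Delta(U^\top V)}\leq\frac{B'm}{\ell}+4+s\log\frac{eKm}{\ell}.$$
Now use $m/\ell\leq2+4(s+1)/m\leq4$ and $B'\leq m$.
\end{proof}

The second fact is a version of the usual reduction from adaptive queries to block Krylov iteration, see \cite{Nem, Chewi}. We need the exact recurrence.

\begin{lemma}\label{lift-lem}
Let $A=UDU^\top$ with $D$ a fixed symmetric matrix. Suppose each of $v_1,\dots,v_s$ is a measurable function of the earlier pairs $(v_l,Av_l)$, and that almost surely $v_j\notin W_j=\mathrm{span}\{v_l,Av_l:l<j\}$. Then, on an enlarged probability space, there are a standard Gaussian $n\times s$ matrix $G$, a matrix $Y$ with the same column span as $U^\top[v_1,\dots,v_s]$, and a strictly upper triangular matrix $N_0$ with
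$$Y=G+DYN_0 .$$
The first column $g_1$ of $G$ is a positive multiple of $U^\top v_1$.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_s$ be independent standard Gaussian vectors, independent of $U$. Let $\mathcal H_j$ be the $\sigma$-field generated by $(v_l,Av_l,U^\top v_l,h_l)_{l<j}$. It determines $v_j$ and the restriction of $U^\top$ to $W_j$, since $U^\top Av_l=DU^\top v_l$.

Given $\mathcal H_j$, the map $U^\top$ is uniformly distributed among orthogonal maps with that restriction. This follows by induction. Step $j$ reveals the value of $U^\top$ at the known vector $v_j$, and then the value of $U$ at the known vector $DU^\top v_j$, and each of these leaves a uniform distribution on a smaller coset.

Let $\xi_j$ be the unit vector along the component of $v_j$ orthogonal to $W_j$, let $\Pi_j$ be the orthogonal projection onto $U^\top W_j$, and set
$$g_j=\Pi_jh_j+\|h_j-\Pi_jh_j\|\,U^\top\xi_j .$$
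Given $\mathcal H_j$, the vector $U^\top\xi_j$ is uniform on the unit sphere of $(U^\top W_j)^\perp$ and independent of $h_j$. So $g_j$ is standard Gaussian given $\mathcal H_j$. It is also $\mathcal H_{j+1}$-measurable, so $G=[g_1,\dots,g_s]$ is standard Gaussian.

Suppose $y_1,\dots,y_{j-1}$ span the same space as $U^\top v_1,\dots,U^\top v_{j-1}$. Then $U^\top v_j=\alpha g_j+\sum_{l<j}(a_ly_l+a'_lDy_l)$ for some coefficients with $\alpha>0$. Take $y_j=g_j+D\sum_{l<j}(a'_l/\alpha)y_l$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{real-lem}]
Let $m=\lfloor n/K\rfloor$. Padding $A$ with a multiple of the identity and $b$ with zeros gives a method in dimension $Km$ with $Bn/(Km)\leq B+1$ in place of $B$. So we may assume $n=Km$. Fix $b$, let $D=\lambda_1I_m\oplus\dots\oplus\lambda_KI_m$, and let $A=UDU^\top$. Fix a seed for which the method succeeds with probability at least $1/2$ over $U$.

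Round the output $x$ to the nearest point $\hat x$ of an $(\eps/\kappa)$-net of the ball of radius $2$, with at most $(5\kappa/\eps)^n$ points. On success $\|x\|\leq2$, so $\|A\hat x-b\|\leq2\eps$. Go through the list $b,x^1,\dots,x^T,\hat x$ in order, and replace any vector in the span of its predecessors by the first standard basis vector outside that span. This gives $s=T+2$ independent vectors $v_1=b,v_2,\dots,v_s$ whose span contains $\hat x$. Each $v_j$ is a function of the earlier pairs $(v_l,Av_l)$. The matrix $V=[v_1,\dots,v_s]$ lies in a fixed set $\mathcal V$ of size at most $2^{B'n}$, where $B'=B+\log(5\kappa/\eps)$.

Since $\mathcal V$ is finite, the first block of $U^\top V$ has rank $s$ almost surely. As $D$ is scalar on that block, $v_j\notin W_j$ for all $j$. So Lemma \ref{lift-lem} applies, and in block form it reads
\begin{equation}\label{block-eq}
Y_i=G_iR_0(\lambda_i),\qquad R_0(z)=(I-zN_0)^{-1}.
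\end{equation}

The singular values of a standard Gaussian $m\times s$ matrix lie within $\sqrt s+h$ of $\sqrt m$ with probability at least $1-2e^{-h^2/2}$, see \cite[Theorem II.13]{DS}. Take $h=\sqrt m/4$. With probability at least $0.9$, the singular values of all the $G_i$ lie in $[\sqrt m/2,2\sqrt m]$. Fix an outcome where this holds, the method succeeds, and the conclusion of Lemma \ref{static-lem} holds.

Let $\cP_0=\frac1K\sum_iR_0(\lambda_i)^\top R_0(\lambda_i)$. By \eqref{block-eq}, $Y^\top Y\succeq\frac{Km}4\cP_0$ and $\det(Y_i^\top Y_i)=\det(G_i^\top G_i)\leq(4m)^s$. Hence $\Delta(U^\top V)=\Delta(Y)\leq(16/K)^s/\det\cP_0$, and Lemma \ref{static-lem} gives
\begin{equation}\label{P0-eq}
\tfrac12\log\det\cP_0\leq B'+Cs .
\end{equation}

Write $\|g_1\|U^\top\hat x=Ya$, and put $\mathbf r(z)=e_1-zR_0(z)a$, where $e_1$ is the first standard basis vector of $\R^s$. Since $\|g_1\|U^\top b=g_1$, the $i$th block of $\|g_1\|U^\top(b-A\hat x)$ is $G_i\mathbf r(\lambda_i)$. Since $\|g_1\|^2\leq4Km$, this gives $\frac1K\sum_i\|\mathbf r(\lambda_i)\|^2\leq64\eps^2$. Finally, set
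$$N=\begin{pmatrix}N_0&-a/(6\eps)\\0&0\end{pmatrix},\qquad u=\begin{pmatrix}e_1\\6\eps\end{pmatrix}.$$
As $N_0e_1=0$, we have $R(z)u=(\mathbf r(z),6\eps)$, and so $u^\top\cP u\leq100\eps^2$. The leading $s\times s$ block of $\cP$ is $\cP_0$. Replacing the last basis vector by $u/(6\eps)$ is a change of basis with determinant $1$, so Fischer's inequality gives $\det\cP\leq\frac{100}{36}\det\cP_0$. Now apply \eqref{P0-eq}.
\end{proof}

\subsection{A determinant inequality}\label{det-sec}

The following lemma is the reason that the costs of different gaps add.

\begin{lemma}\label{det-lem}
Let $N$ be a real nilpotent $t\times t$ matrix, let $\mu_0<\dots<\mu_k$ with $k\geq1$, and write $R_i=R(\mu_i)$. Suppose $\|R_iu\|\leq1$ for all $i$, and let $h_i$ be the supremum of $\|R(z)u\|$ over $(\mu_{i-1},\mu_i)$. Then there is a probability vector $(\pi_0,\dots,\pi_k)$ with
$$\sum_{i=1}^k\log^+h_i\leq\frac12\log\det\Big(\sum_{i=0}^k\pi_iR_i^\top R_i\Big)+\frac t2+k\log(3k).$$
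\end{lemma}

\begin{proof}
Choose $z_i\in(\mu_{i-1},\mu_i)$, with $\|R(z_i)u\|=h_i$ if $h_i>1$. Let $X_i=(I-z_iN)R_i$, which has determinant $1$. For $j<i$ we have $z_i=\vartheta\mu_i+(1-\vartheta)\mu_j$ with $0<\vartheta<1$. Since functions of $N$ commute,
\begin{equation}\label{convex-eq}
R_jX_i=\vartheta R_j+(1-\vartheta)R_i .
\end{equation}
Define positive definite matrices by
$$P_0=R_0^\top R_0,\qquad P_i=X_i^\top P_{i-1}X_i+\tfrac1kR_i^\top R_i .$$
By \eqref{convex-eq} and induction, $P_i$ is a positive combination, of total weight $1+i/k$, of matrices $\Psi^\top\Psi$ with $\Psi$ in the convex hull of $R_0,\dots,R_i$. By convexity of the squared norm,
\begin{equation}\label{Pi-eq}
P_i\preceq2\sum_{j\leq i}\pi^{(i)}_jR_j^\top R_j
\end{equation}
for some probability vector $\pi^{(i)}$.

We always have $\det P_i\geq\det P_{i-1}$. Suppose $h_i>1$, and let $y=NR(z_i)u$ and $\delta=\mu_i-\mu_{i-1}$. Then $X_iy=NR_iu$. The resolvent identity $R(z)-R(z')=(z-z')NR(z)R(z')$ gives, for $j<i$,
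$$\|R_jX_iy\|=\frac{\|R_iu-R_ju\|}{\mu_i-\mu_j}\leq\frac2\delta,\qquad \|R_iy\|=\frac{\|R_iu-R(z_i)u\|}{\mu_i-z_i}\geq\frac{h_i-1}{\delta}.$$
By \eqref{Pi-eq}, $y^\top X_i^\top P_{i-1}X_iy\leq8/\delta^2$. For $P\succ0$, $Q\succeq0$ and $y\neq0$ one has $\det(P+Q)\geq(1+y^\top Qy/y^\top Py)\det P$. Together with the Cauchy--Schwarz inequality, this yields
$$\frac{\det P_i}{\det P_{i-1}}\geq1+\frac{(h_i-1)^2}{8k}\geq\frac{h_i^2}{1+8k}\geq\frac{h_i^2}{(3k)^2}.$$
Multiply over $i$, use $\det P_0=1$, and apply \eqref{Pi-eq} with $i=k$.
\end{proof}

\subsection{Proof of Theorem \ref{lower-thm}}\label{lowerpf-sec}

\begin{proof}
If $\Sigma$ has at most $t$ points, let $\lambda_1,\dots,\lambda_K$ list them. Otherwise let $K=t$, and choose $\lambda_i\in\Sigma$ to maximize the modulus of their Vandermonde determinant, so that their Lagrange polynomials are bounded by $1$ on $\Sigma$. Take $N$, $u$ and $\cP$ from Lemma \ref{real-lem}. In both cases, each $R(\lambda)$ with $\lambda\in\Sigma$ is a combination of the $R(\lambda_i)$ with coefficients in $[-1,1]$. Hence
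\begin{equation}\label{fek-eq}
R(\lambda)^\top R(\lambda)\preceq t^2\cP,\qquad \|R(\lambda)u\|\leq\eps'\qquad(\lambda\in\Sigma).
\end{equation}
So the first coordinate $r(z)$ of $R(z)u$ is an $\eps'$-residual polynomial of degree at most $t-1$.

Let $I_1<\dots<I_k$ be the gaps on which $\sup|r|>\eps'$. Then $k<t$, and we may assume $k\geq1$. Let $\mu_0$ be the left endpoint of $I_1$ and let $\mu_i$ be the right endpoint of $I_i$. Lemma \ref{det-lem} for the vector $u/\eps'$, together with \eqref{fek-eq}, gives
$$H_{\Sigma,\eps'}(r)\leq\tfrac12\log\det(t^2\cP)+\tfrac t2+t\log(3t)\leq B+\log(\kappa/\eps)+Ct\log t .$$
\end{proof}

\section{Complexity bounds: the $q$-bit setting}\label{qbit-sec}

For $q\geq1$, let $\TT_q(\Sigma,\eps)$ be the least $T\geq1$ such that, in every dimension, some $(T,qT)$-method is $\eps$-accurate on $\Sigma$. Repeating the last query turns a $(d,B)$-method into a $q$-bit method with $\max(d,\lceil B/q\rceil)$ steps. Define
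$$\Phi_q(\Sigma,\eps)=\inf\Big\{\deg r+\frac1qH_{\Sigma,\eps}(r)\ :\ r\text{ is an $\eps$-residual polynomial for }\Sigma\Big\}.$$

\begin{corollary}\label{char-cor}
There is an absolute constant $\eps_0>0$ such that, for every $\Sigma$, every $\eps\leq\min(\eps_0,1/\kappa)$ and every $q\geq\log(1/\eps)$,
$$C^{-1}\,\Phi_q(\Sigma,\eps)\leq\TT_q(\Sigma,\eps)\leq C\,\Phi_q(\Sigma,\eps).$$
For arbitrary $q\geq1$ the same holds with $C(1+q^{-1}\log(1/\eps))$ in place of $C$.
\end{corollary}

\begin{proof}
The normalized Chebyshev polynomial for $[1,\kappa]$ of degree $d_0=\lceil\sqrt\kappa\ln(2/\eps)\rceil$ is $\eps$-residual and has height $0$. So $\Phi_q\leq d_0$. For small $\eps_0$ we have $10(d_0+3)\leq\eps^{-3/4}$.

Choose $r$ of degree $d$ with $d+H_{\Sigma,\eps}(r)/q\leq2\Phi_q$, and apply Theorem \ref{upper-thm} to $r^2$ and $\eps^2$. This gives an $\eps$-accurate $(2d,B)$-method with $B\leq2H_{\Sigma,\eps}(r)+Cd\log(1/\eps)$, which proves the upper bound.

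For the lower bound we may assume $T=\TT_q(\Sigma,\eps)\leq d_0$. Take $r$ from Theorem \ref{lower-thm}. Then $\eps'\leq\eps^{1/4}$, so $r^4$ is $\eps$-residual. It has degree at most $4(T+2)$, and
$$H_{\Sigma,\eps}(r^4)\leq4H_{\Sigma,\eps'}(r)\leq4qT+CT\log(1/\eps).$$
\end{proof}

We now compute the cost of finite termination. For the rest of this section $\eps=10^{-3}$, and $\TT_q(k,\kappa)$ is the maximum of $\TT_q(\Sigma,\eps)$ over all $\Sigma\subset[1,\kappa]$ with at most $k$ points. With unlimited precision, $k$ gradients would suffice.

\begin{theorem}\label{k-thm}
Let $q\geq1$, and let $k$ and $\kappa$ exceed a suitable absolute constant.
\begin{enumerate}
\item[(a)] If $\kappa\geq k^5$, then
$$c\Big(k+\frac{k^2\log\kappa}{q}\Big)\leq\TT_q(k,\kappa)\leq C\Big(k+\frac{k^2\log\kappa}{q}\Big).$$
\item[(b)] If $k,q\to\infty$ with $\log k=o(\log\kappa)$ and $q=o(k\log\kappa)$, then
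$$\TT_q(k,\kappa)=\Big(\frac14+o(1)\Big)\frac{k^2\log\kappa}{q}.$$
\item[(c)] If $k^2\geq q\sqrt\kappa$, then $\TT_q(k,\kappa)\geq c\sqrt\kappa/\log^2\kappa$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{k-thm}}

For an integer $\nu\geq2$ and $4\nu^2\leq\rho<\kappa$, let $\Sigma=\Sigma_0\cup\Sigma_1$, where
$$\Sigma_0=\{2\}\cup\{j^2:1\leq j\leq\nu\},\qquad \Sigma_1=\{\rho(\kappa/\rho)^{j/\nu}:0\leq j\leq\nu\}.$$
This set has $2\nu+2$ points. The nodes of $\Sigma_0$ come from \v Spalek's dual polynomial \cite{Spalek} and force a residual polynomial to grow. The geometric spread of $\Sigma_1$, as in \cite{MMS}, prevents this growth from being cancelled over its gaps.

We use the following inequality of Beurling \cite[p.~96]{Beurling}, as stated in \cite[(2.2)]{RS}. Let $g$ be entire, let $M(x)=\max_{|z|=x}|g(z)|$, and let $0<M_*<M(\rho)$. If $E$ is the set of $x\in(\rho,\kappa)$ with $\min_{|z|=x}|g(z)|\leq M_*$, then
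\begin{equation}\label{beur-eq}
\log\frac{M(\kappa)}{M_*}>\frac12\exp\Big(\frac12\int_E\frac{dx}x\Big)\log\frac{M(\rho)}{M_*}.
\end{equation}

\begin{lemma}\label{hard-lem}
Suppose that in every dimension some $(T,B)$-method is $\eps$-accurate on this $\Sigma$, and let $t=T+3$. Then $t\geq\nu+2$. For every $0<\eta\leq1/2$,
\begin{equation}\label{hard-eq}
B\geq(1-\zeta-3\eta)\,\nu^2\log\frac{\rho}{2\nu^2}-C\Big(t\log\frac1\eta+\nu\log\nu+\log\kappa\Big),
\end{equation}
where
$$\zeta=\frac{2}{\log(\kappa/\rho)}\log\frac{4t\log\kappa}{\eta\nu}.$$
\end{lemma}

\begin{proof}
Form a list $\lambda_1,\dots,\lambda_K$ in which $j^2\in\Sigma_0$ appears $\lceil\nu/j^2\rceil$ times, $2$ appears $\nu$ times, and each point of $\Sigma_1$ appears once. Then $K\leq6\nu$. Apply Lemma \ref{real-lem} and let $r(z)$ be the first coordinate of $R(z)u$. Then $r(0)=1$, $\deg r<t$ and $\sum_i|r(\lambda_i)|\leq10K\eps$. Write $r(z)=\prod_j(1-z/\theta_j)$ and set
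$$g(z)=\prod_j\Big(1-\frac{z}{\max(1,|\theta_j|)}\Big).$$
Then $|g|\leq|r|$ on $[1,\infty)$, and $\log M(\kappa)\leq2t\log\kappa$.

Let $\ell_a$, $a\in\Sigma_0$, be the Lagrange polynomials for the nodes $\Sigma_0$. Direct calculation and the product formula for the sine give
$$|\ell_{j^2}(0)|=\frac{2(\nu!)^2}{(\nu-j)!(\nu+j)!}\cdot\frac2{|j^2-2|}\leq\frac8{j^2},\qquad |\ell_2(0)|\leq\frac{\pi\sqrt2}{|\sin(\pi\sqrt2)|}<8 .$$
Hence $\sum_a|\ell_a(0)g(a)|\leq\frac8\nu\cdot10K\eps<\frac12$. With $\omega(z)=\prod_{a\in\Sigma_0}(1-z/a)$, the residue theorem yields
$$\Big|\frac1{2\pi i}\oint_{|z|=\rho}\frac{g(z)}{z\,\omega(z)}\,dz\Big|=\Big|1-\sum_a\ell_a(0)g(a)\Big|\geq\frac12 .$$
The integral would vanish if $\deg g\leq\nu$, so $t\geq\nu+2$. We also obtain $M(\rho)\geq\frac12(\rho/\nu^2-1)^{\nu+1}\geq2^h$, where $h=\nu\log(\rho/(2\nu^2))\geq\nu$.

Apply \eqref{beur-eq} with $M_*=2^{(1-\eta)h}$. It gives $\int_Edx/x\leq\zeta\ln(\kappa/\rho)$, so at most $\zeta\nu$ of the $\nu$ gaps of $\Sigma_1$ are contained in $E$. On every other gap, $\sup|r|>M_*$.

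The numbers $\mathrm{tr}(\cP^{-1}R(\lambda_i)^\top R(\lambda_i))$ are nonnegative and sum to $Kt$. Discard the points of $\Sigma_1$ at which this trace exceeds $6t/\eta$. There are at most $\eta\nu$ of them. So at least $(1-\zeta-2\eta)\nu$ gaps of $\Sigma_1$ keep both endpoints and have $\sup|r|>M_*$. We may assume this bound is positive, since otherwise \eqref{hard-eq} is trivial.

Apply Lemma \ref{det-lem} to the remaining points of $\Sigma_1$ and the vector $u/\nu$. This is allowed because $\|R(\lambda_i)u\|\leq10\eps\sqrt K\leq\nu$. By the arithmetic-geometric mean inequality, the determinant in that lemma is at most $(6/\eta)^t\det\cP$. Thus
$$(1-\zeta-2\eta)(1-\eta)\nu h-\nu\log\nu\leq\tfrac12\log\det\cP+\tfrac t2\log(12/\eta)+\nu\log(3\nu),$$
and \eqref{hard-eq} follows from Lemma \ref{real-lem}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{k-thm}]
For the upper bounds it suffices to treat $\Sigma=\{\lambda_1<\dots<\lambda_k\}$. Let $r(z)=\prod_i(1-z/\lambda_i)$. On $(\lambda_{i-1},\lambda_i)$ we have $|r|\leq\prod_{j<i}\lambda_i/\lambda_j$. If $k(y)$ is the number of eigenvalues below $2^y$, then
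$$\sum_{j<i}\log\frac{\lambda_i}{\lambda_j}=\int_0^{\log\kappa}k(y)\,(k-k(y))\,dy\leq\frac{k^2}4\log\kappa .$$
Theorem \ref{upper-thm}, used with $\eps/2$, gives an $\eps$-accurate $(k,B)$-method with $B\leq\frac14k^2\log\kappa+Ck\log k$. This proves the upper bounds in (a) and (b).

For the lower bounds we apply Lemma \ref{hard-lem} with $T=\TT_q(k,\kappa)$ and $B=qT$. In (a) and (b) take $\nu=\lfloor k/2\rfloor-1$. The upper bound gives $t\leq Ck^2\log\kappa$.

(a) Take $\rho=\sqrt\kappa$ and $\eta=1/30$. Since $k\leq\kappa^{1/5}$, we have $\rho/(2\nu^2)\geq\kappa^{1/10}$, and $\zeta\leq4/5+o(1)$ as $\kappa\to\infty$. For large $k$, \eqref{hard-eq} gives $(q+C)T\geq ck^2\log\kappa$. Also $t\geq\nu+2$ gives $T\geq ck$.

(b) Fix a small $\eta$ and take $\rho=\kappa^{1-\eta}$. Then $\zeta\to0$, and \eqref{hard-eq} gives
$$\big(q+C\log(1/\eta)\big)T\geq\big((1-3\eta)(1-\eta)-o(1)\big)\tfrac14k^2\log\kappa .$$
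Since $q\to\infty$ and $\eta$ is arbitrary, the claim follows.

(c) Let $t_*=\sqrt\kappa/(96\log^2\kappa)$, and suppose $t\leq t_*$. Take $\nu=\min(\lfloor k/2\rfloor-1,\lceil t_*\rceil)$, $\rho=4\nu^2$ and $\eta=1/(6\log\kappa)$. Since $t\geq\nu+2$, the minimum is attained by the first term, so $\nu^2\geq k^2/9\geq q\sqrt\kappa/9$. Moreover,
$$1-\zeta=\frac{\log\big(\kappa/(48t\log^2\kappa)^2\big)}{\log(\kappa/\rho)}\geq\frac2{\log\kappa}.$$
The first term on the right of \eqref{hard-eq} is therefore at least $\nu^2/\log\kappa$. Each of $qT$, $t\log(1/\eta)$, $\nu\log\nu$ and $\log\kappa$ is $o(\nu^2/\log\kappa)$ as $\kappa\to\infty$, uniformly in $k$ and $q$. This is a contradiction for large $\kappa$.
\end{proof}

The following example shows that the upper bound in (a) does not require knowledge of the eigenvalues.

\begin{example}
Let $\tau=\eps(4\kappa)^{-k}$, and let $Q$ round to a $\tau$-net of the ball of radius $(2\kappa)^k$. Evaluate the gradient at $y^0=Q(b)$ and at $y^j=Q(Ay^{j-1})$ for $1\leq j<k$. Output the vector in their span with the smallest gradient. By induction, $\|y^j-A^jb\|\leq(2\kappa)^j\tau$. If $A$ has at most $k$ distinct eigenvalues in $[1,\kappa]$, then $A^{-1}b=\sum_{j<k}a_jA^jb$ with $\sum_j|a_j|\leq2^k$. So the gradient at $\sum_ja_jy^j$ has norm at most $\eps$. This is a $(k,Ck^2\log\kappa)$-method that depends only on $k$ and $\kappa$.
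\end{example}

\section{Conclusion}

For convex quadratics, the residual polynomial governs both resources of low-bit training. Its degree is the number of gradients, and its height over the gaps of the spectrum is the number of bits. For large condition numbers, any $q$-bit version of conjugate gradients, including any extension of SMGD, needs on the order of $k^2\log\kappa/q$ steps on some spectrum with $k$ points. Finer quantization reduces this number only in proportion to the bits added.

Two questions remain open. Our algorithms keep full-precision auxiliary vectors, so when all stored data are limited to $q$ bits per weight we have proved only the lower bound, and the true cost may be larger. Also, the hard matrices have eigenvalues of high multiplicity. We do not know the corresponding theory when the multiplicities are prescribed and small.

\begin{thebibliography}{99}

\bibitem{Simons}
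{\sc N.~Amsel et al.}, {\em Linear systems and eigenvalue problems: Open questions from a Simons workshop}, arXiv:2602.05394 (2026).

\bibitem{AP}
{\sc J.~Ashbrock and A.~M. Powell}, {\em Stochastic Markov gradient descent and training low-bit neural networks}, arXiv:2008.11117 (2020).

\bibitem{Beurling}
{\sc A.~Beurling}, {\em \'Etudes sur un probl\`eme de majoration}, thesis, Uppsala, 1933.

\bibitem{Angle}
{\sc C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel}, {\em A new angle on matrix-vector complexity}, arXiv:2611.31955 (2026).

\bibitem{Chewi}
{\sc S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan}, {\em Query lower bounds for log-concave sampling}, in IEEE Symposium on Foundations of Computer Science, 2023.

\bibitem{Clenshaw}
{\sc C.~W. Clenshaw}, {\em A note on the summation of Chebyshev series}, Mathematical Tables and Other Aids to Computation, 9 (1955), pp.~118--120.

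\bibitem{BC}
{\sc M.~Courbariaux, Y.~Bengio, and J.-P. David}, {\em BinaryConnect: Training deep neural networks with binary weights during propagations}, in Advances in Neural Information Processing Systems 28, 2015, pp.~3123--3131.

\bibitem{DS}
{\sc K.~R. Davidson and S.~J. Szarek}, {\em Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.

\bibitem{DEM}
{\sc M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer}, {\em The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842 (2026).

\bibitem{GNR}
{\sc F.~Gamboa, J.~Nagel, and A.~Rouault}, {\em Sum rules and large deviations for spectral matrix measures}, Bernoulli, 25 (2019), pp.~712--741.

\bibitem{Gratton}
{\sc S.~Gratton, E.~Simon, D.~Titley-Peloquin, and Ph.~L. Toint}, {\em Minimizing convex quadratic with variable precision conjugate gradients}, arXiv:1807.07476 (2018).

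\bibitem{Greenbaum}
{\sc A.~Greenbaum}, {\em Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra and its Applications, 113 (1989), pp.~7--63.

\bibitem{HS}
{\sc M.~R. Hestenes and E.~Stiefel}, {\em Methods of conjugate gradients for solving linear systems}, Journal of Research of the National Bureau of Standards, 49 (1952), pp.~409--436.

\bibitem{LKH}
{\sc C.-Y. Lin, V.~Kostina, and B.~Hassibi}, {\em Differentially quantized gradient methods}, IEEE Transactions on Information Theory, 68 (2022), pp.~6078--6097.

\bibitem{MSSV}
{\sc A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant}, {\em Efficient convex optimization requires superlinear memory}, in Conference on Learning Theory, 2022.

\bibitem{MR}
{\sc C.~T. Mullis and R.~A. Roberts}, {\em Synthesis of minimum roundoff noise fixed point digital filters}, IEEE Transactions on Circuits and Systems, 23 (1976), pp.~551--562.

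\bibitem{MMS}
{\sc C.~Musco, C.~Musco, and A.~Sidford}, {\em Stability of the Lanczos method for matrix function approximation}, arXiv:1708.07788 (2017).

\bibitem{Nem}
{\sc A.~S. Nemirovsky}, {\em Information-based complexity of linear operator equations}, Journal of Complexity, 8 (1992), pp.~153--175.

\bibitem{Ozaki}
{\sc K.~Ozaki, T.~Ogita, S.~Oishi, and S.~M. Rump}, {\em Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications}, Numerical Algorithms, 59 (2012), pp.~95--118.

\bibitem{RS}
{\sc P.~J. Rippon and G.~M. Stallard}, {\em A sharp growth condition for a fast escaping spider's web}, arXiv:1208.3371 (2012).

\bibitem{Sinha}
{\sc M.~Sinha}, {\em Finite-precision symmetric Krylov methods: Exact rounding examples, block Paige identities, and a variable-block Lanczos model}, arXiv:2609.08066 (2026).

\bibitem{Smale}
{\sc S.~Smale}, {\em The fundamental theorem of algebra and complexity theory}, Bulletin of the American Mathematical Society, 4 (1981), pp.~1--36.

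\bibitem{Spalek}
{\sc R.~\v Spalek}, {\em A dual polynomial for OR}, arXiv:0803.4516 (2008).

\end{thebibliography}

\end{document}
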